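# Near-Optimal Query Complexity for Estimating the Value of a Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the value of a zero-sum game is a basic task in machine learning: it includes finding the best margin that boosting can reach. We study how many entries of a matrix in $[-1,1]^{n\times m}$ must be read to estimate its value within $\epsilon$. The algorithm of Grigoriadis and Khachiyan (1995) reads $O((m+n)\log(m+n)/\epsilon^2)$ entries, while the lower bounds available for the value are only linear in $1/\epsilon$. We prove that the query complexity is $\min\{mn,(m+n)/\epsilon^2\}$ for all $m$, $n$ and $\epsilon\le1/2$, up to a factor polylogarithmic in $\min\{m,n,1/\epsilon\}$. The lower bound applies to adaptive randomized algorithms, to matrices with entries $\pm1$, and to deciding only the sign of the value. As a consequence, testing whether a sample is weakly learnable takes nearly as many classifier evaluations as finding a voting classifier with near-optimal margin.

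## 1 Introduction

Zero-sum matrix games describe many problems in learning, including boosting (Freund and Schapire, 1996) and large-margin classification (Clarkson et al., 2012). A game is given by a payoff matrix $A\in[-1,1]^{n\times m}$. Its value is the largest expected payoff that a distribution over rows can guarantee against every column. In applications, each entry is the outcome of a computation, such as running one classifier on one example, so the natural cost of an algorithm is the number of entries it reads. Often only the value is needed. For instance, one may want to know whether a pool of weak classifiers can fit a data set before training on it.

Grigoriadis and Khachiyan (1995) showed that a randomized algorithm can find $\epsilon$-optimal strategies, and hence estimate the value, from $O((m+n)\log(m+n)/\epsilon^2)$ entries. The usual explanation for the factor $1/\epsilon^2$ is that one row with mean $\epsilon$ can be hidden among random rows with mean zero. This explanation concerns strategies, and it fails for the value. Since the matrix is fixed, the column player can neutralize the hidden row by slightly favoring the columns where that row is negative. The value then barely moves.

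To the best of our knowledge, the strongest lower bound for the value that follows from the literature is $\Omega((m+n)/\epsilon)$. It comes from $0/1$ matrices with about $1/\epsilon$ columns in which one row may lack its single zero, a family recently used for a quantum lower bound by Senge (2026). This leaves open whether the value can be estimated polynomially faster than the game can be solved.

**Table 1:** Entry queries needed to estimate the value within $\epsilon$, when $\min\{m,n\}\ge C\epsilon^{-2}\log(1/\epsilon)$.

| Result | Complexity |
|---|---|
| Grigoriadis and Khachiyan (1995) | $O((m+n)\log(m+n)/\epsilon^2)$ |
| Algorithm 1 (this paper) | $O((m+n)/\epsilon^2)$ |
| Search for a dominant row or column | $\Omega(m+n)$ |
| Missing-zero instances (see Senge, 2026) | $\Omega((m+n)/\epsilon)$ |
| Corollary 4.5 (this paper) | $\Omega\big((m+n)/(\epsilon^2\log^5(1/\epsilon))\big)$ |

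We show that no polynomial saving is possible. As Table 1 indicates, our lower bound improves the previous one by a factor of nearly $1/\epsilon$.

The hard games use a Hadamard matrix of order $k\approx1/\epsilon^2$. Their row means are the Hadamard transform of a hidden vector $a\in\mathbb R^k$, and the sign of the value is determined by $\|a\|_1$. Each coordinate of $a$ affects the mean of an entry with a coefficient of magnitude at most $1/k$, so an algorithm cannot focus its queries on a few coordinates. We then hide the informative rows among decoys, which supplies the factor $m+n$.

We also give an upper bound with no logarithmic factor. It is assembled from known tools for adversarial bandits, and it shows that the remaining gap does not grow with the size of the game.

### 1.1 Additional Related Work

Clarkson et al. (2012) gave sublinear algorithms and lower bounds for Euclidean margin problems. There one player ranges over a Euclidean ball, whereas both of our players range over simplices. Carmon et al. (2019) improved the dependence of the running time on $\epsilon$ by variance reduction, at the price of reading the whole matrix. Maiti et al. (2023a) studied entry queries for exact equilibria.

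Other access models behave differently. Hadiji et al. (2023) and Karmarkar et al. (2025) considered matrix-vector products. Maiti et al. (2023b) considered entries observed with fresh noise. In that model, even a $1\times1$ game costs order $1/\epsilon^2$ samples. In ours, all randomness in an instance is frozen into the matrix, where both players can exploit it. Quantum algorithms improve the dependence on the dimensions (Bouland et al., 2023), and a quantum algorithm with $\tilde O((m+n)\epsilon^{-4/3})$ queries was recently announced (arXiv:2612.39580). Our result rules out a classical algorithm with the latter guarantee, even for the value alone.

Priors with matching moments were used to prove lower bounds for $\ell_1$-norm estimation by Lepski et al. (1999) and Cai and Low (2011). We borrow this method and apply it to adaptive queries. Hiding information behind a Hadamard transform is familiar from the Forrelation problem (Aaronson and Ambainis, 2015).

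**Notation.** We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. The probability simplex in $\mathbb R^n$ is $\mathcal S_n$. The symbol $\log$ has base two and $\ln$ has base $e$. A *sign* is a random variable with values $\pm1$. All constants $c,C,C_0,\dots$ are absolute, and we do not optimize them. The notation $o(1)$ refers to $k\to\infty$, uniformly in $m$ and $n$.

## 2 Background on Matrix Games

**Value and query complexity.** The value of $A\in[-1,1]^{n\times m}$ is
$$\operatorname{val}(A)=\max_{p\in\mathcal S_n}\min_{j\in[m]}(p^\top A)_j=\min_{q\in\mathcal S_m}\max_{i\in[n]}(Aq)_i .$$
A query returns one entry exactly. Algorithms may be randomized and adaptive, and their computation is unrestricted. Let $Q(n,m,\epsilon)$ be the smallest worst-case number of queries with which an algorithm can output, for every $A$, a number within $\epsilon$ of $\operatorname{val}(A)$ with probability at least $2/3$. Since $\operatorname{val}(-A^\top)=-\operatorname{val}(A)$, this quantity is symmetric in $n$ and $m$.

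Duplicating a row or a column preserves the value. We need two further operations.

**Adding two minima.** Let $B$ and $X$ have entries in $[-1,1]$ and the same number of rows. With $J$ denoting all-ones matrices of the appropriate sizes, set
$$G=\frac12\begin{pmatrix}B+J&X-J\\ B-J&X+J\end{pmatrix}.\tag{2.1}$$
A row strategy in $G$ determines a distribution $p$ on the original rows and the difference $\zeta\in[-1,1]$ between the masses of the upper and lower halves. Every pair $(p,\zeta)$ can occur.

Write $f_1=\min_j(p^\top B)_j$ and $f_2=\min_c(p^\top X)_c$. The strategy guarantees $\frac12\min\{f_1+\zeta,f_2-\zeta\}$, which is maximized at $\zeta=(f_2-f_1)/2\in[-1,1]$. Therefore
$$\operatorname{val}(G)=\frac14\max_p\Big\{\min_j(p^\top B)_j+\min_c(p^\top X)_c\Big\}.\tag{2.2}$$

**Passing to entries $\pm1$.** Suppose every entry $g\in[-1,1]$ of $G$ is a multiple of $1/400$. Replace it by a fixed $800\times800$ circulant $\pm1$ matrix with $400(1+g)$ entries equal to $+1$ in each row. Every row and column of this block has mean $g$. Either player keeps their original guarantee by playing uniformly within blocks, so the value is unchanged.

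## 3 The Proposed Instances and Algorithm

### 3.1 The hard instances

We start from two distributions that agree on their low moments and disagree on their mean absolute value.

**Proposition 3.1.** For every integer $L\ge2$, there are symmetric, finitely supported distributions $\nu_0,\nu_1$ on $[-L,L]$ such that:

1. their moments of order at most $2L$ agree;
2. their second moment is at most $1$;
3. $\mathbb E_{\nu_1}|\alpha|-\mathbb E_{\nu_0}|\alpha|\ge1/50$.

Let $k$ be a large power of two and $L=\log k$. Let $H\in\{\pm1\}^{k\times k}$ be the Sylvester–Hadamard matrix, so that $H=H^\top$ and $H^2=kI$. Define
$$\Delta=\sqrt{\frac Lk},\quad \gamma=\frac1{400\sqrt k},\quad w=10^7L,\quad d=kw,\quad r=\Big\lfloor\frac n{3200k}\Big\rfloor,\quad \beta=\frac{2w}r .$$
We assume $\min\{m,n\}\ge C_0kL$, where $C_0=12800\cdot10^7$. Then $r\ge4w$ and $\beta\le1/2$. By Proposition 3.1, we can fix a multiple $\lambda\in(0,1]$ of $1/200$ with
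$$\mathbb E_{\nu_0}|\alpha|+\frac1{200}\le\lambda\le\mathbb E_{\nu_1}|\alpha|-\frac2{200}.\tag{3.1}$$

We build matrices $B$ and $X$ with $2kr$ rows each. Every row $\rho$ has a publicly known *type* $(i_\rho,\sigma_\rho)\in[k]\times\{\pm1\}$, and there are $r$ rows of each type. The matrix $B$ is deterministic. Its columns are indexed by $(j,\tau)\in[k]\times\{\pm1\}$, and
$$B_{\rho,(j,\tau)}=\lambda\,\tau\,\sigma_\rho H_{i_\rho j}.$$

The matrix $X$ has $d$ columns. Under hypothesis $\theta\in\{0,1\}$, it is drawn as follows.

1. Draw $a_1,\dots,a_k$ independently from $\nu_\theta$, and set $b=Ha/k$.
2. Independently declare each row *genuine* with probability $\beta$, and a *decoy* otherwise. This status is hidden from the algorithm.
3. Fill each genuine row of type $(i,\sigma)$ with independent signs whose mean is $\sigma b_i-\gamma$, clipped to $[-1/2,1/2]$.
4. Fill each decoy with independent signs of mean $-8\Delta$, conditioned on the row average being at most $-4\Delta$.

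Given $a$, the rows are independent. The statuses and the contents of the decoys do not depend on $a$ or $\theta$.

Form $G$ by (2.1). Its entries are multiples of $1/400$, so we can convert it to a $\pm1$ matrix. That matrix has $3200kr\le n$ rows and $800(2k+d)\le m$ columns. Duplicating rows and columns gives $A\in\{\pm1\}^{n\times m}$. Each entry of $A$ is a known function of at most one entry of $X$.

For a distribution $p$ on the rows of $X$, define $x(p)\in\mathbb R^k$ by $x_i(p)=\sum_{\rho:i_\rho=i}\sigma_\rho p_\rho$. By (2.2),
$$\operatorname{val}(A)=\frac14\max_p\Phi(p),\qquad\Phi(p)=\min_{c\in[d]}(p^\top X)_c-\lambda\|Hx(p)\|_\infty.\tag{3.2}$$

To see the purpose of this design, suppose that $p$ is spread over many genuine rows. Then the first term of $\Phi(p)$ is close to $\langle a,Hx(p)\rangle/k-\gamma$. By the duality of $\ell_1$ and $\ell_\infty$, the row player can profit only if $\|a\|_1/k$ exceeds $\lambda$.

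### 3.2 The estimator

For the upper bound, we let two bandit algorithms play the game, following Auer et al. (2002). Each uses the square-root potential of Audibert and Bubeck (2009), together with implicit exploration (Kocák et al., 2014; Neu, 2015). The Bregman divergence of $p\mapsto-2\sum_i\sqrt{p_i}$ is
$$D(p,p')=\sum_i\frac{(\sqrt{p_i}-\sqrt{p_i'})^2}{\sqrt{p'_i}}.$$

**Algorithm 1** (Value estimation by bandit self-play)

1. **Input:** a budget $T$. Set $\eta=T^{-1/2}$, $\kappa=(nT)^{-1/2}$ and $\kappa'=(mT)^{-1/2}$. Let $p_1$ and $q_1$ be uniform.
2. **For** $t=1,\dots,T$:
   - Draw $I_t\sim p_t$ and $J_t\sim q_t$ independently, and query $Y_t=A_{I_tJ_t}$.
   - Set $\hat g_{t,i}=\dfrac{(1-Y_t)\mathbf 1\{I_t=i\}}{2(p_{t,i}+\kappa)}$ and $\hat g'_{t,j}=\dfrac{(1+Y_t)\mathbf 1\{J_t=j\}}{2(q_{t,j}+\kappa')}$.
   - Set $p_{t+1}=\arg\min_{p\in\mathcal S_n}\{\eta\langle\hat g_t,p\rangle+D(p,p_t)\}$.
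   - Set $q_{t+1}=\arg\min_{q\in\mathcal S_m}\{\eta\langle\hat g'_t,q\rangle+D(q,q_t)\}$.
3. **Return** $\hat v=\frac1T\sum_{t=1}^TY_t$.

## 4 Main Theory

We first record that the two hypotheses produce games with different winners.

**Proposition 4.1.** Under $\theta=0$, with probability $1-o(1)$ we have $\operatorname{val}(A)\le-1/(3200\sqrt k)$. Under $\theta=1$, with probability $1-o(1)$ we have $\operatorname{val}(A)\ge1/(3200\sqrt k)$.

### 4.1 Query Complexity of the Value

Our main result is the following lower bound.

**Theorem 4.2.** There are constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ be a power of two, and let $\min\{m,n\}\ge C_0k\log k$. Suppose a randomized algorithm outputs the sign of $\operatorname{val}(A)$ with probability at least $2/3$ for every $A\in\{\pm1\}^{n\times m}$ with $|\operatorname{val}(A)|\ge1/(3200\sqrt k)$. Then, in the worst case, it makes at least
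$$\frac{c\,\max\{m,n\}\,k}{\log^5k}$$
queries.

**Remark 4.3.** Theorem 4.2 cannot be proved by comparing one fixed matrix $A$ with its perturbations. Let $q$ be an optimal column strategy for $A$. If $\operatorname{val}(A')\ge\operatorname{val}(A)+\epsilon$, then $(A'q)_i\ge(Aq)_i+\epsilon$ for some $i$. So the entries changed in row $i$ have $q$-mass at least $\epsilon/2$, and a uniform row with a column drawn from $q$ reveals a change with probability at least $\epsilon/(2n)$. Decreases in value are symmetric. Hence $O((m+n)/\epsilon)$ queries distinguish $A$ from every matrix whose value differs by $\epsilon$ or more.

The next theorem gives the nearly matching upper bound.

**Theorem 4.4.** For every $A\in[-1,1]^{n\times m}$, the output of Algorithm 1 satisfies
$$\mathbb E|\hat v-\operatorname{val}(A)|\le\frac{10(\sqrt n+\sqrt m)}{\sqrt T}.$$

No logarithm appears because each player is compared only with one fixed optimal strategy. Together, the two theorems cover all parameter ranges.

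**Corollary 4.5.** Let $m,n\ge1$, $0<\epsilon\le1/2$ and $M=\min\{m,n,\epsilon^{-2}\}$. Then
$$\frac{c}{\log^6(2M)}\min\Big\{mn,\frac{m+n}{\epsilon^2}\Big\}\le Q(n,m,\epsilon)\le C\min\Big\{mn,\frac{m+n}{\epsilon^2}\Big\}.$$
If $\min\{m,n\}\ge C\epsilon^{-2}\log(1/\epsilon)$, then $Q(n,m,\epsilon)\ge c(m+n)/(\epsilon^2\log^5(1/\epsilon))$.

In particular, estimating the value of an $n\times n$ game within $n^{-1/2}$ requires $\Omega(n^2/\log^6n)$ entries.

### 4.2 Implication for Boosting

Consider base classifiers $h_1,\dots,h_n$ with outputs $\pm1$, and labeled examples $(z_1,y_1),\dots,(z_m,y_m)$. The optimal voting margin is
$$\mu^*=\max_{p\in\mathcal S_n}\min_{j\in[m]}\ y_j\sum_ip_ih_i(z_j).$$
By the minimax theorem, $\mu^*\ge\epsilon$ holds exactly when every reweighting of the sample admits a base classifier with correlation at least $\epsilon$. This is the weak learning condition (Freund and Schapire, 1996).

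**Corollary 4.6.** Let $0<\epsilon\le1/2$ and $\min\{m,n\}\ge C\epsilon^{-2}\log(1/\epsilon)$. Distinguishing $\mu^*\ge\epsilon$ from $\mu^*\le-\epsilon$ with probability $2/3$ requires
$$\Omega\Big(\frac{m+n}{\epsilon^2\log^5(1/\epsilon)}\Big)$$
evaluations $h_i(z_j)$, even when all labels are known. Moreover, $O((m+n)/\epsilon^2)$ evaluations suffice.

**Remark 4.7.** When $m=n$, one full row or column costs $n$ entries. Thus a method that works by evaluating one classifier on all examples, or all classifiers on one example, needs $\Omega(\epsilon^{-2}/\log^5(1/\epsilon))$ such steps for this test.

## 5 Conclusions

We determined the entry query complexity of the value of a zero-sum game up to a polylogarithmic factor. The quadratic dependence on $1/\epsilon$ in the Grigoriadis–Khachiyan algorithm is needed even to decide which player wins. Our upper and lower bounds still differ by a factor of at most $O(\log^6(2M))$. We do not know whether this factor can be removed from the lower bound, or whether an estimator can save some logarithms.

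## A Proof of the Main Theory

Throughout the lower bound, $k$ is sufficiently large. We first state three lemmas, whose proofs are in Appendix B. The first says that the row means are small.

**Lemma A.1.** Let $a\in\mathbb R^k$ have independent coordinates, each of which has law $\nu_0$, has law $\nu_1$, or is zero. Then $\|Ha/k\|_\infty\le3\Delta$ with probability at least $1-2/k^2$.

The second says that few queries reach genuine rows.

**Lemma A.2.** Consider an algorithm that queries at most $Q$ entries of $X$, and let $N$ be the number of distinct entries it queries in genuine rows. For every $a$ with $\|Ha/k\|_\infty\le3\Delta$,
$$\mathbb E[N\mid a]\le C_1\Big(\frac{kL^4Q}n+kL^2\Big).$$

The third says that these queries reveal almost nothing about the law of any one coordinate of $a$. Set $s=\lfloor k^2/(12L)\rfloor$.

**Lemma A.3.** Fix finitely many numbers $h_e\in\{\pm1\}$ and $\mu_e$ with $|\mu_e|+L/k\le1/2$. Given $\alpha$, let $\xi_e$ be independent signs with means $\mu_e+h_e\alpha/k$. For any decision tree that queries at most $s$ of these signs, the probabilities of output $1$ under $\alpha\sim\nu_0$ and $\alpha\sim\nu_1$ differ by at most $2/k^2$.

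**Proof of Theorem 4.2.** By symmetry, assume $n\ge m$. Set $c=1/(240C_1)$, and suppose that a correct algorithm makes at most $Q\le cnk/L^5$ queries. Encode a positive sign by output $1$ and a negative sign by output $0$. On the instances of Section 3.1, the algorithm can be simulated with at most $Q$ distinct queries to $X$. Write $\mathbb P_\theta$ for probability under hypothesis $\theta$. Proposition 4.1 gives
$$\mathbb P_1(\text{output }1)-\mathbb P_0(\text{output }1)\ge\frac13-o(1).$$

By Lemmas A.1 and A.2 and Markov's inequality, under either hypothesis,
$$\mathbb P_\theta(N>s)\le\frac2{k^2}+12C_1\Big(\frac{L^5Q}{nk}+\frac{L^3}k\Big)\le\frac1{20}+o(1).$$
Define a truncated procedure that knows which rows are genuine. It runs the algorithm, but stops with output $0$ if the algorithm requests an $(s+1)$-st genuine entry. Its output $Z$ satisfies
$$\mathbb P_1(Z=1)-\mathbb P_0(Z=1)\ge\frac13-\frac1{10}-o(1).\tag{A.1}$$

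We bound the same difference by changing one coordinate of $a$ at a time. For $0\le j\le k$, let $\mathbb P^{(j)}$ be the law of the construction in which $a_1,\dots,a_j$ have law $\nu_1$ and the other coordinates have law $\nu_0$.

To compare $\mathbb P^{(j)}$ with $\mathbb P^{(j-1)}$, condition on the algorithm's random bits, the statuses of all rows, the contents of the decoys, and the vector $a^{-j}$ obtained from $a$ by setting coordinate $j$ to zero. These variables have the same joint law in both experiments, and they are independent of $a_j$. The truncated procedure is now a deterministic decision tree of depth at most $s$ on the genuine entries.

Before clipping, an entry in a genuine row of type $(i,\sigma)$ has mean
$$\Big(\frac{\sigma(Ha^{-j})_i}k-\gamma\Big)+\sigma H_{ij}\frac{a_j}k .$$
By Lemma A.1, except with probability $2/k^2$, the term in parentheses has magnitude at most $4\Delta$ for every type. Since $4\Delta+L/k\le1/2$, no clipping then occurs for any value of $a_j$, and Lemma A.3 applies. Hence
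$$\big|\mathbb P^{(j)}(Z=1)-\mathbb P^{(j-1)}(Z=1)\big|\le\frac4{k^2}.$$
Summing over $j$ bounds the left side of (A.1) by $4/k$. This is a contradiction for large $k$. ∎

**Proof of Theorem 4.4.** Let $v=\operatorname{val}(A)$, let $u$ be an optimal row strategy, and put $g_{t,i}=(1-A_{iJ_t})/2\in[0,1]$. Since $\langle u,g_t\rangle\le(1-v)/2$,
$$\frac T2(v-\hat v)\le\sum_t\big(g_{t,I_t}-\langle u,g_t\rangle\big)=R_1+R_2+R_3,$$
where
$$R_1=\sum_t\big(g_{t,I_t}-\langle p_t,\hat g_t\rangle\big),\qquad R_2=\sum_t\langle p_t-u,\hat g_t\rangle,\qquad R_3=\sum_t\langle u,\hat g_t-g_t\rangle .$$
Given the past and $J_t$, the index $I_t$ has law $p_t$. We bound the positive part of each term.

First, $R_1=\kappa\sum_t\hat g_{t,I_t}\ge0$, so $\mathbb ER_1\le\kappa nT=\sqrt{nT}$.

Second, the iterates have positive coordinates, because the derivative of the potential diverges at the boundary. The optimality condition for $p_{t+1}$ gives
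$$\eta\langle p_{t+1}-u,\hat g_t\rangle\le D(u,p_t)-D(u,p_{t+1})-D(p_{t+1},p_t).$$
With $\delta_i=\sqrt{p_{t,i}}-\sqrt{p_{t+1,i}}$, we have $p_{t,i}-p_{t+1,i}\le2\sqrt{p_{t,i}}\,\delta_i$. Since $\hat g_t\ge0$,
$$\eta\langle p_t-p_{t+1},\hat g_t\rangle-D(p_{t+1},p_t)\le\sum_i\Big(2\eta\hat g_{t,i}\sqrt{p_{t,i}}\,\delta_i-\frac{\delta_i^2}{\sqrt{p_{t,i}}}\Big)\le\eta^2\sum_ip_{t,i}^{3/2}\hat g_{t,i}^2 .$$
Add the last two displays and sum over $t$. Using $D(u,p_1)\le2\sqrt n$ and $\mathbb E\sum_ip_{t,i}^{3/2}\hat g_{t,i}^2\le\mathbb E\sum_i\sqrt{p_{t,i}}\le\sqrt n$, we obtain
$$\mathbb E(R_2)_+\le\frac{2\sqrt n}\eta+\eta T\sqrt n=3\sqrt{nT}.$$

Third, we use the argument of Neu (2015). For $g\in[0,1]$ and $p>0$,
$$\frac{\kappa g}{p+\kappa}\le\frac{\kappa g}{p+\kappa g}\le\ln\Big(1+\frac{\kappa g}p\Big).$$
Thus, given the past and $J_t$, the expectation of $e^{\kappa\hat g_{t,i}}$ is at most $1+\kappa g_{t,i}\le e^{\kappa g_{t,i}}$. Iterating gives $\mathbb E\exp(\kappa\sum_t(\hat g_{t,i}-g_{t,i}))\le1$ for each $i$. By convexity, $\mathbb Ee^{\kappa R_3}\le1$, and so $\mathbb E(R_3)_+\le1/\kappa=\sqrt{nT}$.

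Altogether, $\mathbb E(v-\hat v)_+\le10\sqrt{n/T}$. The same argument for the column player gives $\mathbb E(\hat v-v)_+\le10\sqrt{m/T}$. ∎

**Proof of Corollary 4.5.** For the upper bound, either read all entries, or run Algorithm 1 with $T=\lceil1800(m+n)/\epsilon^2\rceil$ and apply Markov's inequality.

For the lower bounds, assume $n\ge m$, so that $\min\{mn,(m+n)/\epsilon^2\}\le2nM$. We always have $Q(n,m,\epsilon)\ge n/3$. Indeed, the matrix with all entries $-1$ has value $-1$, and changing any one row to all ones gives value $1$. On the former matrix, every row must therefore be queried with probability at least $1/3$. This proves the claims when $M$ is below a constant.

Otherwise, let $k$ be the largest power of two with $C_0k\log k\le M$. Then $k=\Omega(M/\log M)$ and $\epsilon\le M^{-1/2}<1/(3200\sqrt k)$. An $\epsilon$-accurate estimate reveals the sign in Theorem 4.2, so $Q(n,m,\epsilon)=\Omega(nM/\log^6M)$.

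For the last claim, take instead the largest power of two $k$ with $3200\sqrt k<1/\epsilon$. Then $k=\Theta(\epsilon^{-2})$, and the assumption on $m$ and $n$ ensures that Theorem 4.2 applies. ∎

**Proof of Corollary 4.6.** The margin $\mu^*$ is the value of the matrix with entries $y_jh_i(z_j)$. For any labels, every $\pm1$ matrix $A$ arises by setting $h_i(z_j)=y_jA_{ij}$. The instances behind the last claim of Corollary 4.5 are $\pm1$ matrices with $|\operatorname{val}(A)|>\epsilon$, and the lower bound there applies to deciding the sign. This gives the lower bound. For the upper bound, estimate $\mu^*$ within $\epsilon/2$. ∎

## B Proof of Technical Lemmas

**Proof of Proposition 3.1.** We sample the Fejér–Korovkin kernel on two interlaced grids. Let $c_u=\sqrt{2/L}\,\sin(\pi u/L)$ for $0\le u\le L$. Then
$$\sum_uc_u^2=1,\qquad\sum_{u=1}^L(c_u-c_{u-1})^2=4\sin^2\frac\pi{2L}.$$
The second identity follows by summation by parts from $c_0=c_L=0$ and $c_{u-1}+c_{u+1}=2\cos(\pi/L)c_u$.

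Set $F(\varphi)=|\sum_uc_ue^{\mathrm iu\varphi}|^2$. This is a nonnegative trigonometric polynomial of degree less than $L$. Its Fourier coefficients are nonnegative, $\hat F(0)=1$, and
$$\sum_u\hat F(u)=\Big(\sum_uc_u\Big)^2\ge\Big(\frac{\sum_uc_u^2}{\max_uc_u}\Big)^2\ge\frac L2 .$$

For $\theta\in\{0,1\}$, let $\Gamma_\theta=\{\pi(2u+\theta)/(2L):0\le u<2L\}$. If $f$ is the sum of an absolutely convergent Fourier series, then
$$\frac1{2L}\sum_{\varphi\in\Gamma_\theta}f(\varphi)=\sum_{h\in\mathbb Z}(-1)^{\theta h}\hat f(2Lh).\tag{B.1}$$
In particular, the weights $F(\varphi)/(2L)$ form a probability distribution on $\Gamma_\theta$. Draw $\varphi$ from it, and let $\nu_\theta$ be the law of
$$\alpha=\pm\frac{2L}\pi\,|\sin(\varphi/2)|,$$
with an independent uniform sign. This law is symmetric and supported in $[-L,L]$.

For $\ell\le L$, the trigonometric polynomial $F(\varphi)\sin^{2\ell}(\varphi/2)$ has degree less than $2L$. By (B.1), its average on either grid equals its average on the circle. Odd moments vanish, so part 1 follows.

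Since $4\sin^2(\varphi/2)=|1-e^{\mathrm i\varphi}|^2$, Parseval's identity gives
$$\mathbb E\alpha^2=\Big(\frac{2L}\pi\Big)^2\cdot\frac14\sum_{u=1}^L(c_u-c_{u-1})^2=\Big(\frac{2L}\pi\sin\frac\pi{2L}\Big)^2\le1,$$
which is part 2.

The Fourier coefficient of $|\sin(\varphi/2)|$ at frequency $v$ is $(2/\pi)/(1-4v^2)$. Thus, for $f(\varphi)=F(\varphi)|\sin(\varphi/2)|$ and $h\ne0$,
$$\hat f(2Lh)=-\frac2\pi\sum_{|u|<L}\frac{\hat F(u)}{4(2Lh-u)^2-1}<0.$$
For $h=\pm1$, the denominators are at most $36L^2$, so $\hat f(\pm2L)\le-1/(36\pi L)$. By (B.1),
$$\mathbb E_{\nu_1}|\alpha|-\mathbb E_{\nu_0}|\alpha|=-\frac{4L}\pi\sum_{h\text{ odd}}\hat f(2Lh)\ge\frac2{9\pi^2}>\frac1{50}.\qquad∎$$

**Proof of Lemma A.1.** Each $(Ha)_i$ is a sum of independent centered variables that are bounded by $L$ and have total variance at most $k$. For $k\ge L^3$, Bernstein's inequality gives
$$\mathbb P\big(|(Ha)_i|>3\sqrt{kL}\big)\le2\exp\Big(-\frac{9kL}{2(k+L\sqrt{kL})}\Big)\le2e^{-9L/4}\le\frac2{k^3}.$$
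Take a union bound over $i$. ∎

**Proof of Proposition 4.1.** By Lemma A.1 and Chebyshev's inequality, with probability $1-o(1)$,
$$\|b\|_\infty\le3\Delta,\qquad\Big|\frac{\|a\|_1}k-\mathbb E_{\nu_\theta}|\alpha|\Big|\le\frac1{200}.$$
Fix such an $a$. Since $|\sigma b_i-\gamma|\le4\Delta\le1/2$, no mean is clipped. Note that $\gamma^2d=62.5L$.

*The case $\theta=0$.* By (3.1), $\|a\|_1/k\le\lambda$. We claim that, with probability $1-o(1)$, every row of $X$ of type $(i,\sigma)$ has average at most $\sigma b_i-\gamma/2$.

Decoys always satisfy this, since $-4\Delta\le-3\Delta-\gamma/2$. By Hoeffding's inequality, a genuine row violates it with probability at most $e^{-\gamma^2d/8}\le e^{-7L}$. The expected number of genuine rows is $2kr\beta=4kw$, so a union bound proves the claim.

The minimum over columns is at most the average over columns. Hence, for every $p$, with $x=x(p)$,
$$\min_c(p^\top X)_c\le\langle b,x\rangle-\frac\gamma2=\frac{\langle a,Hx\rangle}k-\frac\gamma2\le\lambda\|Hx\|_\infty-\frac\gamma2 .$$
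By (3.2), $\operatorname{val}(A)\le-\gamma/8=-1/(3200\sqrt k)$.

*The case $\theta=1$.* By (3.1), $\|a\|_1/k\ge\lambda+1/200$. Choose $u\in\{\pm1\}^k$ with $\langle a,u\rangle=\|a\|_1$, and set $x=Hu/k^{3/2}$. Then $\|x\|_2^2=1/k$, $\|x\|_1\le1$ and $Hx=u/\sqrt k$. Consequently,
$$\langle b,x\rangle-\lambda\|Hx\|_\infty=\frac{\|a\|_1/k-\lambda}{\sqrt k}\ge2\gamma.\tag{B.2}$$

Assign to type $(i,\sigma)$ the mass
$$P_{i,\sigma}=(\sigma x_i)_++\frac{1-\|x\|_1}{2k}.$$
These masses sum to one, $P_{i,1}-P_{i,-1}=x_i$, and $\sum_{i,\sigma}P_{i,\sigma}^2\le2\|x\|_2^2+1/k=3/k$.

The number of genuine rows of each type is binomial with mean $2w$. By a Chernoff bound, every type has at least $w$ of them, except with probability $2ke^{-w/4}=o(1)$. Condition on such statuses, and spread each mass $P_{i,\sigma}$ evenly over the first $w$ genuine rows of its type. The resulting distribution $p$ has $x(p)=x$ and $\|p\|_2^2\le3/d$.

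This $p$ depends only on $a$ and the statuses. So each $(p^\top X)_c$ is a weighted sum of independent signs, with mean $\langle b,x\rangle-\gamma$. Hoeffding's inequality and a union bound give
$$\mathbb P\Big(\min_c(p^\top X)_c<\langle b,x\rangle-\frac{3\gamma}2\Big)\le d\,e^{-\gamma^2d/24}\le d\,e^{-2L}=o(1).$$
Outside this event, (B.2) yields $\Phi(p)\ge\gamma/2$. Hence $\operatorname{val}(A)\ge\gamma/8=1/(3200\sqrt k)$. ∎

**Proof of Lemma A.2.** We may assume that no entry is queried twice. Fix a row $\rho$. Condition on $a$, on the algorithm's random bits, and on the statuses and contents of all other rows. The queries to row $\rho$ then follow a deterministic decision tree, which does not depend on the status of $\rho$.

Let $N_\rho$ be the number of these queries. Write $\mathbb P_{\rm g}$ and $\mathbb P_{\rm d}$ for the laws of the row when it is genuine and when it is a decoy. Under $\mathbb P_{\rm g}$, the entries have a common mean $\mu$ with $|\mu|\le4\Delta$.

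Let $t_0=\lfloor k/(8L^2)\rfloor$, so that $\Delta^2t_0\le1/(8L)$. We claim that
$$\mathbb P_{\rm g}(N_\rho>t)\le2e^{13}\,\mathbb P_{\rm d}(N_\rho>t)+\frac2k\qquad\text{for }0\le t<t_0.\tag{B.3}$$
This is trivial for $t=0$. For $t\ge1$, extend the tree with arbitrary new queries so that it always makes at least $t$ of them. The first $t$ answers $z\in\{\pm1\}^t$ determine whether $N_\rho>t$. Put $S=\sum_uz_u$, and call $z$ *typical* if $|S|\le1/\Delta$.

Under $\mathbb P_{\rm g}$, the answers are independent with mean $\mu$, and $|\mu t|\le1/(2\Delta)$. By Hoeffding's inequality, $z$ is atypical with probability at most
$$2e^{-1/(8\Delta^2t)}\le2e^{-L}\le\frac2k.$$

Now fix a typical $z$. We have
$$\mathbb P_{\rm g}(z)=2^{-t}\prod_u(1+\mu z_u)\le2^{-t}e^{\mu S}\le2^{-t}e^4 .$$
Let $\mathbb P_*$ be the law of $d$ independent signs of mean $-8\Delta$, and let $E$ be the event that their sum is at most $-4\Delta d$. Then $\mathbb P_{\rm d}(z)\ge\mathbb P_*(z)\,\mathbb P_*(E\mid z)$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
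$$\mathbb P_*(z)\ge2^{-t}e^{-8\Delta S-64\Delta^2t}\ge2^{-t}e^{-9}.$$

We also have $S\le1/\Delta\le\Delta d$ and $t\le d/8$. Under $\mathbb P_*$, given $z$, the row sum therefore has mean at most $-6\Delta d$ and variance at most $d$. Chebyshev's inequality gives $\mathbb P_*(E\mid z)\ge1-1/(4\Delta^2d)\ge1/2$. Thus $\mathbb P_{\rm g}(z)\le2e^{13}\mathbb P_{\rm d}(z)$ for every typical $z$, which proves (B.3).

The probabilities $\mathbb P_{\rm g}(N_\rho>t)$ are nonincreasing in $t$, and $N_\rho\le d$. Therefore
$$\mathbb E_{\rm g}N_\rho\le\frac d{t_0}\sum_{t=0}^{t_0-1}\mathbb P_{\rm g}(N_\rho>t)\le\frac{2e^{13}d}{t_0}\,\mathbb E_{\rm d}N_\rho+2w .$$
Multiply by $\beta$, use $\beta/(1-\beta)\le2\beta$, and remove all conditioning except that on $a$:
$$\mathbb E[N_\rho\mathbf 1\{\rho\text{ genuine}\}\mid a]\le\frac{4e^{13}\beta d}{t_0}\,\mathbb E[N_\rho\mathbf 1\{\rho\text{ decoy}\}\mid a]+2\beta w .$$
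Sum over the $2kr$ rows. Since $\sum_\rho N_\rho\le Q$,
$$\mathbb E[N\mid a]\le\frac{4e^{13}\beta d}{t_0}\,Q+8kw^2 .$$
The lemma follows from $\beta=O(kL/n)$, $d/t_0=O(L^3)$ and $w=O(L)$. ∎

**Proof of Lemma A.3.** We may assume that no sign is queried twice. Let $\mathbb E_\circ$ denote expectation when $\alpha=0$. If the $t$-th query is to index $e$, set
$$W_t=\frac{h_e\xi_e}{k(1+\mu_e\xi_e)}.$$
Set $W_t=0$ if the tree has already stopped. Under $\alpha=0$, conditionally on the earlier answers, $W_t$ has mean zero. Its conditional second moment is either zero or $1/(k^2(1-\mu_e^2))$, and so is at most $2/k^2$.

The likelihood ratio of the transcript under a given $\alpha$, relative to $\alpha=0$, is $\prod_{t=1}^s(1+\alpha W_t)$. Define coefficients $U_{t,\ell}$ by
$$\prod_{u=1}^t(1+\alpha W_u)=\sum_{\ell\ge0}\alpha^\ell U_{t,\ell}.$$
Then $U_{t,0}=1$ and $U_{t,\ell}=U_{t-1,\ell}+W_tU_{t-1,\ell-1}$ for $\ell\ge1$. When we square this recursion, the cross term has mean zero. Hence
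$$\mathbb E_\circ U_{t,\ell}^2\le\mathbb E_\circ U_{t-1,\ell}^2+\frac2{k^2}\,\mathbb E_\circ U_{t-1,\ell-1}^2 .$$
By induction and Pascal's rule, for $\ell\ge1$,
$$\mathbb E_\circ U_{s,\ell}^2\le\binom s\ell\Big(\frac2{k^2}\Big)^\ell\le\Big(\frac{2es}{k^2\ell}\Big)^\ell .$$

Now average the likelihood ratio over $\nu_1$ and over $\nu_0$, and subtract. The terms with $\ell\le2L$ cancel by Proposition 3.1. For $\ell>2L$, the $\ell$-th moments differ by at most $2L^\ell$. The two output probabilities therefore differ by at most
$$\sum_{\ell>2L}2L^\ell\,\mathbb E_\circ|U_{s,\ell}|\le2\sum_{\ell>2L}\Big(\frac{2esL^2}{k^2\ell}\Big)^{\ell/2}\le2\sum_{\ell>2L}\Big(\frac e{12}\Big)^{\ell/2}\le2\cdot2^{-2L}=\frac2{k^2}.\qquad∎$$
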